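# A SHORT CONVERGENCE PROOF FOR RANK ORDERED AND POSITIVE BASIS PATTERN SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two global convergence theorems of Lewis and Torczon for rank ordered and positive basis pattern search. If the initial level set is compact and the objective is continuously differentiable near it, then a subsequence of the gradients tends to zero. The whole sequence does so if, in addition, the generating matrices have bounded columns, the step length parameter eventually stops growing, and each new iterate is at least as good as every core trial point. The proof compares the ranking of trial points by the objective with their ranking by one fixed linear function. It needs no estimates of angles or condition numbers.

**Key words.** pattern search, rank ordering, positive basis, global convergence

## 1. Introduction.

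This paper revisits the two classes of pattern search methods that Lewis and Torczon [9] proposed for the problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\quad f(x).$$

A *positive basis* method samples $f$ along directions that positively span $\mathbf R^n$. A *rank ordered* method samples the vertices of a simplex and uses their ranking to choose one more direction. For both classes, [9] proves that $\liminf\|\nabla f(x_k)\|=0$ when $f$ is continuously differentiable near a compact initial level set. Under stronger conditions on the algorithm, it proves that $\lim\|\nabla f(x_k)\|=0$. We prove both theorems, for both classes, under the original hypotheses.

The analysis in [9] passes through sixteen auxiliary statements. It relies on Torczon [11] for several of them and for the conclusion of the second theorem. Most of the work goes into a uniform bound on the angle between some trial step and the negative gradient.

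The closest later work is that of Audet and Dennis [2], who take limits of difference quotients along unsuccessful iterations. Theirs is the simplest proof we know of the first theorem for positive bases. It requires positive spanning, which rank ordered patterns can lack, and it does not give the second theorem. The accounts in [4, 7] also require positive spanning. They obtain convergence of the whole gradient sequence from an angle bound and a summation between entry and exit times, an argument that goes back to Thomas [10]. The short analysis in [8] and the whole-sequence result in [6, Theorem 2.2] assume a sufficient decrease test and a Lipschitz gradient, neither of which is available here. We know of no proof for the full rank ordered class other than the original.

We make two simplifications.

- **Exact comparison of rankings.** We freeze the gradient at one point $z$. There are only finitely many core directions, so near $z$ and at small scales $f$ respects every strict inequality between their inner products with $\nabla f(z)$. The best and worst vertices for $f$ are therefore exactly best and worst for a linear function. This replaces the approximate inequalities and error estimates of [9, Propositions 3.4 and 3.8–3.11, Corollary 3.12] by one paragraph. It also yields the decrease needed for the second theorem without an angle bound.
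- **One monotone sequence.** We deduce the second theorem from the first by adding a truncated distance to a multiple of $f$. As in Thomas's argument, decrease in $f$ pays for distance traveled. We write this as a one-step inequality of the kind used by Caristi [3], so that no entry times, exit times, or sums appear.

The remaining ingredients are known. The lattice argument of §3.2 is Torczon's [11], and the idea of working at a limit point of unsuccessful iterates is taken from [2]. For the first theorem restricted to positive bases, our proof is essentially that of [2]. The savings lie in the rank ordered case and in the second theorem for both classes. No cited result is used in the proofs.

**Notation.** We write $g=\nabla f$ and $L(x_0)=\{x: f(x)\le f(x_0)\}$. Norms are Euclidean. For a matrix $A$, the expression $a\in A$ says that $a$ is one of its columns.

## 2. Pattern Search Methods.

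We recall the framework of [9]. Fix a nonsingular $B\in\mathbf R^{n\times n}$, a finite set $\mathbf M$ of integer matrices with $n$ rows, and a rational number $\tau>1$. Let $\theta$ be a negative integer power of $\tau$, and let $\Lambda$ be a finite set of nonnegative integer powers of $\tau$. Iteration $k$ uses an integer *generating matrix* $C_k=[\,\Gamma_k\ \ L_k\ \ 0\,]$ with $\Gamma_k\in\mathbf M$.

**Algorithm 1.** Choose $x_0\in\mathbf R^n$ and $\Delta_0>0$. For $k=0,1,\dots$:

- (a) Select a step $s_k=\Delta_kBc_k$ with $c_k\in C_k$.
- (b) If $f(x_k+s_k)<f(x_k)$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\lambda_k\Delta_k$ with $\lambda_k\in\Lambda$.
- (c) Otherwise it is *unsuccessful*. Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta\Delta_k$.

The values $f(x_k)$ never increase, so every iterate lies in $L(x_0)$. The columns of $B\Gamma_k$ are the *core directions*, and the best value they offer is

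$$m_k=\min\{f(x_k+\Delta_ka): a\in B\Gamma_k\}.$$

The choice in (a) must always satisfy the following condition.

**Hypothesis on Exploratory Moves.** If $m_k<f(x_k)$, then iteration $k$ is successful.

The two classes differ only in what they require of $\Gamma_k$.

### 2.1. Rank Ordered Methods.

Here $\Gamma_k=[\,S_k\ \ R_k\,]$, where $S_k$ is square and nonsingular. The zero vector and the $n$ columns of $BS_k$ are labeled $u_k^0,\dots,u_k^n$ in such a way that

$$f(x_k+\Delta_ku_k^0)\le f(x_k+\Delta_ku_k^i)\le f(x_k+\Delta_ku_k^n),\qquad i=0,\dots,n.\tag{1}$$

Ties may be broken in any way, and $u_k^0$ need not be the zero vector. The matrix $BR_k$ must have a column

$$r_k=\sum_{i=1}^n\rho_k^i\,(u_k^0-u_k^i),\qquad \rho_k^i\ge0,\quad \rho_k^n>0.\tag{2}$$

These are conditions (3) and (4) of [9], whose vertices are $v_k^i=x_k+\Delta_ku_k^i$.

### 2.2. Positive Basis Methods.

Here the columns of $\Gamma_k$ form a positive basis in the sense of Davis [5]. We use only the fact that every vector in $\mathbf R^n$ is a nonnegative combination of them. Since $B$ is nonsingular, the columns of $B\Gamma_k$ have the same property.

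## 3. Convergence analysis.

The following are Theorems 3.1 and 3.2 of [9].

**THEOREM 3.1.** *Let $L(x_0)$ be compact, and let $f$ be continuously differentiable on an open set containing it. If $\{x_k\}$ is generated by a rank ordered or a positive basis pattern search method, then*

$$\liminf_{k\to\infty}\|g(x_k)\|=0.$$

The second theorem asks more of the step.

**Strong Hypothesis on Exploratory Moves.** If $m_k<f(x_k)$, then $f(x_k+s_k)\le m_k$.

**THEOREM 3.2.** *In the setting of Theorem 3.1, assume also that the columns of the matrices $C_k$ are uniformly bounded, that $\lambda_k=1$ for all large $k$, and that the Strong Hypothesis holds. Then*

$$\lim_{k\to\infty}\|g(x_k)\|=0.$$

The assumptions of Theorem 3.1 are in force throughout this section. The proof has three parts.

1. Near a nonstationary point, a small core pattern offers a decrease proportional to $\Delta_k$ (§3.1).
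2. Unsuccessful iterations occur with arbitrarily small $\Delta_k$ (§3.2).
3. These two facts imply both theorems (§3.3).

### 3.1. Decrease near a nonstationary point.

**PROPOSITION 3.3.** *If $z\in L(x_0)$ and $g(z)\ne0$, then there is an $\varepsilon>0$ such that*

$$m_k<f(x_k)-\varepsilon\Delta_k\qquad\text{whenever }\|x_k-z\|<\varepsilon\text{ and }\Delta_k<\varepsilon.$$

*Proof.* Put $\ell(a)=g(z)^Ta$. Let $D$ be the finite set consisting of $0$ and the columns of all the matrices $B\Gamma$ with $\Gamma\in\mathbf M$. For $a,b\in D$, the mean value theorem and the continuity of $g$ at $z$ give

$$\frac{f(x+\Delta b)-f(x+\Delta a)}{\Delta}\longrightarrow \ell(b)-\ell(a)\qquad\text{as }x\to z,\ \Delta\downarrow0.\tag{3}$$

Since $D$ is finite, there is an $\varepsilon>0$ such that, for all $a,b\in D$, $\|x-z\|<\varepsilon$, and $0<\Delta<\varepsilon$,

$$\ell(a)<\ell(b)\quad\Longrightarrow\quad f(x+\Delta a)<f(x+\Delta b)-\varepsilon\Delta.\tag{4}$$

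Now let $\|x_k-z\|<\varepsilon$ and $\Delta_k<\varepsilon$. By (4) with $b=0$, it suffices to find $a\in B\Gamma_k$ with $\ell(a)<0$.

*Positive basis methods.* The vector $-g(z)$ is a nonnegative combination of the columns of $B\Gamma_k$, and $\ell(-g(z))<0$. Hence $\ell$ is negative on one of those columns.

*Rank ordered methods.* For every $i$ we have

$$\ell(u_k^0)\le\ell(u_k^i)\le\ell(u_k^n),$$

because, by (4), a failure of either inequality would contradict (1). The vectors $u_k^i$ consist of $0$ and a basis of $\mathbf R^n$, so the nonzero linear function $\ell$ is not constant on them. Thus $\ell(u_k^0)<\ell(u_k^n)$. When $\ell$ is applied to the sum in (2), every term is nonpositive and the last is negative. Hence $\ell(r_k)<0$. $\square$

### 3.2. The lattice of iterates.

**PROPOSITION 3.4.** *There is an infinite set $K$ of unsuccessful iterations along which $\Delta_k\to0$.*

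*Proof.* Suppose first that $\inf_k\Delta_k>0$. At a successful iteration $c_k$ is a nonzero integer vector, so

$$\Delta_k\le\|\Delta_kc_k\|=\|B^{-1}(x_{k+1}-x_k)\|\le\|B^{-1}\|\operatorname{diam}L(x_0).$$

The ratios $\Delta_k/\Delta_0$ at successful iterations are therefore integer powers of $\tau$ that are bounded above and bounded away from zero. They take finitely many rational values, which have a common denominator $q$. All iterates then lie in the finite set

$$L(x_0)\cap\bigl(x_0+(\Delta_0/q)B\mathbf Z^n\bigr).$$

Each success strictly lowers $f$, so there are only finitely many successes. But then $\Delta_{k+1}=\theta\Delta_k$ for all large $k$, and $\Delta_k\to0$, a contradiction.

Hence $\inf_k\Delta_k=0$, and the set $K=\{k:\Delta_{k+1}<\min_{j\le k}\Delta_j\}$ is infinite. Its members are unsuccessful, since a success never reduces $\Delta_k$. Along $K$ we have $\Delta_k=\Delta_{k+1}/\theta\to0$. $\square$

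### 3.3. The proofs of the two theorems.

*Proof of Theorem 3.1.* By compactness, $\{x_k\}_{k\in K}$ has a limit point $z\in L(x_0)$. If $g(z)\ne0$, then Proposition 3.3 gives $m_k<f(x_k)$ for some $k\in K$. That iteration is then successful, contrary to the choice of $K$. So $g(z)=0$, and the theorem follows from the continuity of $g$. $\square$

*Proof of Theorem 3.2.* The sequence $\Delta_k$ is eventually nonincreasing, so $\Delta_k\to0$ by Proposition 3.4. The bound on the columns gives a constant $C>0$ with $\|x_{k+1}-x_k\|\le C\Delta_k$ for all $k$.

Since $L(x_0)$ is compact and $g$ is continuous on it, it suffices to show that $g$ vanishes at every limit point $z$ of $\{x_k\}$. Suppose $g(z)\ne0$. Take $\varepsilon$ from Proposition 3.3 and put

$$d_k=\min\{\|x_k-z\|,\ \varepsilon\}.$$

Once $\Delta_k<\varepsilon$, we have

$$d_{k+1}-d_k\le\frac C\varepsilon\bigl(f(x_k)-f(x_{k+1})\bigr).\tag{5}$$

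Indeed, if $d_k=\varepsilon$, the left side is nonpositive and the right side is nonnegative. If $d_k<\varepsilon$, the left side is at most $C\Delta_k$, while the right side is at least $C\Delta_k$ by Proposition 3.3 and the Strong Hypothesis.

By (5), the sequence $d_k+(C/\varepsilon)f(x_k)$ is eventually nonincreasing, as is $f(x_k)$. Both are bounded below, so both converge, and hence $d_k$ converges. Its limit is $0$ because $z$ is a limit point. Thus $x_k\to z$ and $\|g(x_k)\|\to\|g(z)\|>0$, contradicting Theorem 3.1. $\square$

## 4. Concluding remarks.

The proof shows where each hypothesis enters. The rationality of $\tau$ is used only for the common denominator in Proposition 3.4; Audet [1] has shown by example that rationality requirements cannot simply be dropped from pattern search. The condition $\lambda_k=1$ is used only to obtain $\Delta_k\to0$, which may be assumed in its place, as in [11].

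Lewis and Torczon remark that, with additional estimates, smoothness on $L(x_0)$ alone would suffice. Here no new estimate is needed. Suppose that $f$ is differentiable at each point of the compact set $L(x_0)$ and that $g$ is continuous on that set. We applied Proposition 3.3 only at limit points $z$ of the iterates. If some iteration succeeds, then $f(z)<f(x_0)$, so $z$ is interior to $L(x_0)$ and (3) holds as before. If none succeeds, then $x_k=z$ for all $k$, and (3) is needed only for $x=z$, where it follows from differentiability. Both theorems therefore hold under this weaker smoothness assumption.
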